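# Serving Correlated Rewards Without Learning Them: Near-Optimal Menus from $n$ Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason to fit a correlated reward model is to offer a menu of responses in which different users each find something they like. Existing guarantees for the correlated probit need order $n^2$ three-way comparisons on $n$ items, and they stop at parameter recovery. We show that a near-optimal menu can be found *without* the model. A self-play rule observes $n$ users, each choosing among $k$ items, and returns a $k$-item menu with at least a $1-4/\ln k$ fraction of the optimal expected welfare. This holds for *every log-concave* random utility model, including probits with arbitrary covariance and logits with Gaussian random coefficients. More generally, in an arbitrary population, every log-concave group of weight $w$ receives a $1-(4+\ln(1/w))/\ln k$ fraction of the welfare of its own optimal menu. The loss, the sample size and the dependence on $w$ are optimal up to constants. We also determine the value of smaller comparisons. With subquadratic data on sets of size $m$, the best ratio is asymptotically $\min\{1,2\ln m/\ln k\}$. Finally, we obtain a polynomial-time approximation scheme for welfare-maximizing menus under all log-concave models.

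## 1 Introduction

A Random Utility Model (RUM) describes a user by a random vector $X\in\mathbb R^n$ of utilities for $n$ items. In Reinforcement Learning from Human Feedback (RLHF), the items are responses to a prompt. When users disagree, a system can show several responses and let each user choose. It then faces the problem

$$\max_{|S|\le k}\ \mathbb E\Big[\max_{i\in S}X_i\Big]. \tag{MENU}$$

Correlation is central here, since two popular items add little to each other if the same people like both.

Cherapanamjeri, Daskalakis, Farina and Mohammadpour (2025) study the correlated probit, $X\sim\mathcal N(\mu,\Sigma)$. They show that pairs cannot identify it. Under an observability condition, they show that about $n^2$ three-way rankings are necessary and sufficient to estimate it. Their last experiment uses the fitted model to solve (MENU) for $k\le3$.

This route to a good menu has three obstacles. Real populations need not be Gaussian. The data requirement is quadratic. Finally, to our knowledge, no efficient algorithm was known to beat the greedy ratio $1-1/e$, even given $(\mu,\Sigma)$. We therefore ask: i) *Do choices alone reveal a near-optimal menu, with no parametric model?* and ii) *How many comparisons, and how large, does this take?*

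Our contributions are as follows.

1. **Choices certify welfare.** If no single item is preferred to a menu by more than an $O(1/k)$ fraction of users, that menu is within $1-O(1/\ln k)$ of optimal under every log-concave RUM (Section 4).
2. **One observation per item suffices.** A model-free rule finds a random menu with this property from $n$ best-of-$k$ observations. It serves all log-concave groups at once without identifying any of them (Theorem 6).
3. **These guarantees are tight.** We give matching lower bounds and the exact leading-order trade-off between comparison size and welfare (Theorems 8 and 9).
4. **The $1-1/e$ barrier disappears.** (MENU) has a polynomial-time approximation scheme for every log-concave RUM (Theorem 10).

## 2 Related work

*Maximizing an expected maximum.* For nonnegative utilities, the greedy algorithm achieves $1-1/e$ (Nemhauser et al., 1978), which is optimal for general RUMs unless P = NP (Feige, 1998). This is also the standard guarantee for correlated Gaussians in batch Bayesian optimization (Wilson et al., 2018). Approximation schemes are known for *independent* utilities with given distributions (Mehta et al., 2020; Segev and Singla, 2021). Liu (2026) treats top-$k$ sums under further constraints.

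*Stable menus.* Random menus that no item beats for more than a $1/k$ fraction of users were introduced by Cheng et al. (2020). Jiang et al. (2020) and Charikar et al. (2025) obtain deterministic menus with $O(1/k)$. Cai and Zheng (2026) develop the corresponding self-play game for language models. These are guarantees on win rates. Known conversions of ordinal information into welfare lose a power of $n$ for normalized utilities (Caragiannis et al., 2017; Ebadian et al., 2022, who use stable lotteries), or a factor growing with the utility range (Gölz et al., 2025). We take the notion of stability from this literature. The link to asymptotically optimal welfare is our contribution.

*Log-concavity.* Caplin and Nalebuff (1991a,b) brought log-concave populations into voting and demand theory, and observed that demand is then log-concave in an item's own price. Lemma 3 combines their observation with the classical exponential comparison for monotone hazard rates (Barlow et al., 1963).

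*Learning choice models.* Logits can be learned from $O(n\log n)$ queries (Chierichetti et al., 2026), whereas general RUMs require slates of size about $\sqrt n$ (Chierichetti et al., 2024). The square root in Theorem 9 likewise comes from polynomial approximation. Our update rule adapts the implicitly normalized forecaster of Audibert and Bubeck (2009).

## 3 Problem Setup, and the Need for a Shape Constraint

A *population* is a law $P$ for $X$. Users break ties by item index. A *menu* is a nonempty set $S\subseteq[n]$. For a law $Q$, write

$$M_S=\max_{i\in S}X_i,\qquad W_Q(S)=\mathbb E_Q M_S,\qquad \mathrm{OPT}_k(Q)=\max_{|S|\le k}W_Q(S).$$

Throughout, $k\ge3$ and $x^+=\max\{x,0\}$. We call $Q$ *admissible* if it satisfies the following.

**Assumption 1.** $Q$ is log-concave, and $\mathbb E_QX_i\ge0$ for all $i$.

Log-concavity means that $Q$ has a log-concave density on an affine subspace. It implies $Q(\theta A+(1-\theta)B)\ge Q(A)^\theta Q(B)^{1-\theta}$ for convex $A,B$, and it is preserved by products and affine maps (Prékopa, 1973; Borell, 1974). It therefore covers all probits and logits. It also covers all rewards $X_i=\langle\vartheta,\phi_i\rangle+\xi_i$ with arbitrary features $\phi_i$ and independent log-concave vectors $\vartheta$ and $\xi$.

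The condition on the means fixes the zero from which welfare is measured. It can always be met by adding a constant to all utilities, which changes no choice.

We say that $Q$ is a *group of weight $w$* in $P$ if $P\ge wQ$ as measures. The remaining users are arbitrary.

In an *observation of order $m$*, the learner shows at most $m$ items to a fresh user. The items may be chosen adaptively. Our algorithms see only the user's favorite, while our lower bounds allow the learner to see the full ranking of the items shown. A learner that outputs a menu $S$ with $|S|\le k$ has *ratio* $\rho$ if $\mathbb E\,W_P(S)\ge\rho\,\mathrm{OPT}_k(P)$ for every admissible $P$.

**Proposition 2.** *Even with unlimited data, the ratio is at most $k/n$ in each of these settings: (i) pairwise observations of a probit; (ii) full rankings from an arbitrary population with nonnegative utilities.*

*Proof.* Fix a hidden item $h$. For (i), take independent centered Gaussians, with variance $1$ for $h$ and $\varepsilon^2$ otherwise. As Cherapanamjeri et al. (2025) note, every pairwise comparison is then a fair coin. For (ii), draw independent uniform utilities on $[0,\varepsilon]$ and add $1$ to $X_h$ whenever it is the largest. The ranking is uniform.

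In both cases the data depend on neither $h$ nor $\varepsilon$, so some $h$ is selected with probability at most $k/n$. As $\varepsilon\to0$, the welfare of menus omitting $h$ vanishes and the optimum does not. ∎

## 4 From Choices to Welfare

Item $j$ *beats* $S$ for a user if $j\notin S$ and she ranks $j$ above all of $S$. In this section we fix an admissible $Q$, drop it from the notation, and let

$$p_j(S)=Q\{j\text{ beats }S\}.$$

This quantity is purely ordinal. We show that it controls cardinal welfare.

### 4.1 The Case of a Fixed Menu

An item's mean utility lies at most $W(S)$ below the welfare of $S$. If the item rarely beats $S$, the tail of its margin over $S$ must have fallen steeply across that distance. Log-concavity forces the tail to keep falling, so an item that wins rarely also wins narrowly.

**Lemma 3.** *Let $S,T$ be menus with $|T|\le k$. Put $W=W(S)$ and $Y_j=X_j-M_S$. For $j\in T$, let $\ell_j\in[0,\ln k-1]$ satisfy either $\ell_j=0$ or $p_j(S)\le e^{-1-\ell_j}$. Then*

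$$\mathbb E\max_{j\in T}\ \ell_j\,(W+Y_j^+)\le W\ln k.$$

*Proof.* Note that $W\ge0$. We first show that if $\ell_j>0$, then

$$Q\{Y_j>yW\}\le e^{-1-\ell_j(1+y)}\qquad\text{for all }y\ge0. \tag{1}$$

Let $p=Q\{Y_j>0\}\le p_j(S)<1$. We may assume $p>0$.

Since $Y_j$ is a concave function of $X$, the sets $K_t=\{Y_j>t\}$ are convex and satisfy $\theta K_s+(1-\theta)K_t\subseteq K_{\theta s+(1-\theta)t}$. Hence $t\mapsto\ln Q(K_t)$ is concave. It is finite near $0$, so it has a supporting line there:

$$Q\{Y_j>t\}\le p\,e^{-\lambda t}\qquad\text{for all }t\in\mathbb R.$$

Letting $t\to-\infty$ shows that $\lambda>0$. Thus $Y_j$ is stochastically dominated by $(E+\ln p)/\lambda$, where $E$ is a standard exponential. Comparing means,

$$-W\le\mathbb EX_j-W=\mathbb EY_j\le\frac{1+\ln p}{\lambda}\le-\frac{\ell_j}{\lambda}.$$

So $\lambda W\ge\ell_j$, and taking $t=yW$ gives (1).

If $W=0$, letting $y\to\infty$ in (1) shows that every $\ell_jY_j^+$ vanishes almost surely, and we are done. Otherwise let $Z_j=\ell_j(1+Y_j^+/W)$ and $z_0=\ln k-1$. By (1), $Q\{Z_j>z\}\le e^{-1-z}$ for $z\ge z_0$. A union bound gives

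$$\mathbb E\max_{j\in T}Z_j\le z_0+k\,e^{-1-z_0}=\ln k. \qquad∎$$

**Theorem 4.** *If $p_j(S)\le\alpha$ for all $j$, where $\alpha\ge1/k$, then*

$$W(S)\ge\frac{\ln(1/\alpha)-1}{\ln k}\ \mathrm{OPT}_k.$$

*Proof.* We may assume $\ell=\ln(1/\alpha)-1>0$. Apply Lemma 3 to an optimal $T$, with every $\ell_j=\ell$. Then use $W(T)\le W(S)+\mathbb E\max_{j\in T}Y_j^+$. ∎

In particular, the deterministic stable menus of Jiang et al. (2020) are $(1-O(1/\ln k))$-optimal under every admissible model.

### 4.2 From Choices to Welfare: Random Menus

Our learner will control $p_j(S)$ only on average over $S$. Any particular draw may be beaten badly by some items. The freedom to choose each $\ell_j$ separately in Lemma 3 lets us discount those items.

**Theorem 5.** *Let $S$ be a random menu that always contains item $1$, and suppose that $\mathbb E\,p_j(S)\le\alpha$ for all $j$.*

*(a) If $\alpha\ge1/k$, then $\ \mathbb E\,W(S)\ge\dfrac{\ln(1/\alpha)-2}{\ln k}\,\mathrm{OPT}_k$.*

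*(b) If $0<\alpha<1/e$, then $\ \mathbb E\,W(S)\ge\dfrac{c_\alpha}{\ln k}\,\mathrm{OPT}_k$, where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* Let $T$ be optimal, and set $V=W(T\cup\{1\})\ge\mathrm{OPT}_k$. Draw $X\sim Q$ independently of $S$. Let $j^*$ be the user's favorite in $T$, and let $D=(M_T-X_1)^+$. Both depend only on $X$, and $\mathbb ED=V-\mathbb EX_1\le V$.

Fix $\ell\in(0,\ln k-1]$ and condition on $S$. Define

$$\ell_j=\min\big\{\ell,\ (\ln(1/p_j(S))-1)^+\big\},\qquad d_j=\ell-\ell_j\in[0,\ell].$$

Because $1\in S$, we have $Y_{j^*}^+\le D$ and $V\le W(S)+\mathbb E_XY_{j^*}^+$. Multiply the last inequality by $\ell$, split $\ell=\ell_{j^*}+d_{j^*}$ inside the expectation, and apply Lemma 3:

$$\ell V\le W(S)\ln k+\mathbb E_X\big[d_{j^*}\,(W(S)+D)\big]. \tag{2}$$

(a) We may assume $\ln(1/\alpha)>2$. Take $\ell=\ln(1/\alpha)-1$. Then

$$d_j\le\Big(\ln\frac{p_j(S)}{\alpha}\Big)^+\le\frac{p_j(S)}{e\alpha},$$

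so $\mathbb E_Sd_j\le1/e$ for each $j$.

Inequality (2) remains true with $V+D$ in place of $W(S)+D$. This is immediate if $W(S)\le V$, and otherwise $\ell V\le W(S)\ln k$ already. Averaging over $S$ with $X$ fixed gives

$$\ell V\le\mathbb EW(S)\ln k+2V/e.$$

The claim follows because $1+2/e<2$.

(b) Take $\ell=\min\{\ln3-1,\ \tfrac12\ln\tfrac1{e\alpha}\}$. We have $d_j>0$ only if $p_j(S)>e^{-1-\ell}$. By Markov's inequality, this has probability at most $\sqrt{e\alpha}$. In (2), bound $d_{j^*}W(S)$ by $W(S)\ln k$ and average over $S$. This gives $\ell(1-\sqrt{e\alpha})V\le2\,\mathbb EW(S)\ln k$. ∎

## 5 Finite-sample Guarantees: Upper and Lower Bounds

We now state our main result. It involves no observability condition, condition number or dimension.

**Theorem 6.** *Let $2\le m\le k$. There is a polynomial-time algorithm that, for any population $P$, makes $n$ best-of-$m$ observations and returns a menu $S$ with $|S|\le m$ such that*

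$$\mathbb E\,W_Q(S)\ \ge\ \frac{\ln(wm)-4}{\ln k}\ \mathrm{OPT}_k(Q)$$

*for every $w\in(0,1]$ and every admissible group $Q$ of weight $w$ in $P$. In particular, with $m=k$ it has ratio $1-4/\ln k$.*

The algorithm keeps a score $G_j$ for each item, initially zero. With a budget of $N$ observations, set $\eta=\sqrt{2/N}$. For $t=1,\dots,N$:

1. Find the unique $\lambda>\max_jG_j$ for which the numbers $a_j=1/(\lambda-G_j)$ satisfy $\sum_ja_j^2=1$.
2. Let $\pi_t(j)=a_j(a_j+\eta)/Z_t$, where $Z_t=1+\eta\sum_ja_j$.
3. Draw $m$ items independently from $\pi_t$, show them to a user, and record her favorite $J$.
4. Increase $G_J$ by $\eta/(a_J(a_J+\eta))$.

Finally, choose $t\in[N]$ uniformly, and return item $1$ together with $m-1$ fresh draws from $\pi_t$.

**Lemma 7.** *For every population $P$ and item $j$, the output satisfies*

$$\mathbb E\,P\{j\text{ beats }S\}\le\frac{(1+\sqrt{2n/N})^2}{m}.$$

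*Proof.* Consider the potential

$$\Phi(G)=\min_{\lambda>\max_jG_j}\Big\{\lambda+\sum_j\frac1{\lambda-G_j}\Big\}.$$

Step 1 finds the minimizing $\lambda$. Also, $\Phi(0)=2\sqrt n$ and $\Phi(G)\ge\max_jG_j$. With $\lambda$ held fixed, step 4 changes $1/(\lambda-G_J)$ from $a_J$ to $a_J+\eta$. So $\Phi$ grows by at most $\eta$ per round, and every final score is at most $2\sqrt n+\eta N$.

Let $g_t(j)$ be the probability, given the past, that $j$ beats $m-1$ independent draws from $\pi_t$. For each of the $m$ positions, consider the event that this draw is $j$ and it beats the other draws. These events are disjoint, so $\Pr\{J=j\}\ge m\,\pi_t(j)\,g_t(j)$.

When $J=j$, the score $G_j$ rises by $\eta/(Z_t\pi_t(j))$. Moreover, $Z_t\le1+\eta\sqrt n$ by Cauchy–Schwarz. Summing the expected increments,

$$\frac{m\eta}{1+\eta\sqrt n}\sum_{t=1}^N\mathbb E\,g_t(j)\le2\sqrt n+\eta N.$$

Substituting $\eta=\sqrt{2/N}$ bounds $\frac1N\sum_t\mathbb Eg_t(j)$ as claimed. Adding item $1$ only makes the menu harder to beat. ∎

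*Proof of Theorem 6.* Take $N=n$. Since $Q\le P/w$, Lemma 7 gives $\mathbb E\,Q\{j\text{ beats }S\}\le6/(wm)$. Apply Theorem 5(a) with $\alpha=6/(wm)\ge1/k$, and use $\ln6<2$. ∎

Theorem 6 also covers multimodal populations. If $P=\sum_aw_aQ_a$ with each $Q_a$ admissible, then $\mathrm{OPT}_k(P)\le\sum_aw_a\mathrm{OPT}_k(Q_a)$. With $m=k$, the menu is therefore $(1-o(1))$-optimal for $P$ whenever $\min_aw_a\ge k^{-o(1)}$.

Our first lower bound shows that the guarantee for $m=k$ is tight in each parameter. It is proved in Appendix A.

**Theorem 8.** *There is $c>0$ such that the following hold for all large $k$.*

*(i) If $n\ge2k$, no learner has ratio above $1-c/\ln k$, even if it is given the law of the full ranking.*

*(ii) If $n\ge k^2$, a learner making $N$ observations of order $m$ has ratio at most*

$$\frac{\frac12\ln(ks)+4}{\ln k-2},\qquad\text{where } s=\max\{1,Nm/n\}.$$

*(iii) If $1/w$ is an integer and $n\ge k/w$, there is a population in which every random $k$-item menu gives some admissible group of weight $w$ at most a fraction $(1+\ln(1+wk))/\ln k$ of its optimum.*

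By (ii), a ratio of $1-O(1/\ln k)$ requires $Nm=\Omega(nk)$. So $\Omega(n)$ best-of-$k$ observations are necessary.

We next determine what smaller comparisons can achieve. The proof is in Appendix B.

**Theorem 9.** *Fix $A\ge0$. Let $2\le m\le k$, and let $n\to\infty$ with $m$ and $k$ fixed. The best ratio attainable from $N=N(n)$ observations of order $m$ has limit inferior and limit superior both of the form*

$$\begin{aligned}&\text{(a)}\quad \frac{\ln m}{\ln k}+o(1)&&\text{if } n\le N\le k^An,\\ &\text{(b)}\quad \min\Big\{1,\frac{2\ln m}{\ln k}\Big\}+o(1)&&\text{if } N/(n\ln n)\to\infty\text{ and }N/n^2\to0.\end{aligned}$$

*Here $o(1)\to0$ as $k\to\infty$, uniformly in $m$.*

Thus, with subquadratic data, comparisons of size $k^{1/2+o(1)}$ are necessary and sufficient for asymptotically optimal menus.

The distinction between pairs and triples also survives beyond Gaussians. With $m=3$ and $N=1000n$, Lemma 7 gives $\alpha<0.364<1/e$, so Theorem 5(b) gives ratio $\Omega(1/\ln k)$ for every $n$. For pairs, the ratio tends to zero with $n$ by Proposition 2. Here triples succeed because Grünbaum's (1960) constant $1/e$ lies between $1/3$ and $1/2$.

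## 6 Computation

We now suppose that the model is available, for instance as a fitted probit, and ask only for an efficient algorithm.

**Theorem 10.** *(a) For every $\varepsilon\in(0,1)$, there is a randomized algorithm that, given samples from an admissible $Q$, runs in time $n^{O(e^{4/\varepsilon})}$ and returns $S$ with $|S|\le k$ and $\mathbb EW_Q(S)\ge(1-\varepsilon)\mathrm{OPT}_k(Q)$.*

*(b) Running time $f(\varepsilon)\,n^{O(1)}$ is impossible, even for centered probits with given covariance, unless Clique has a randomized fixed-parameter algorithm.*

Running times of the form in (b) are possible for independent utilities (Mehta et al., 2020; Segev and Singla, 2021), so (b) is a cost of correlation. It is proved in Appendix C.

*Proof of (a).* If $k\ge e^{4/\varepsilon}$, run the algorithm of Theorem 6 on simulated users.

Otherwise, estimate $W(S)-\mathbb EX_1$ for every menu by the sample mean of $M_S-X_1$, and return the best menu. Log-concave scalars satisfy $\|Z\|_2\le C\|Z\|_1$ for an absolute constant $C$ (Borell, 1974). Also,

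$$\mathbb E|X_j-X_1|=2W(\{1,j\})-\mathbb EX_1-\mathbb EX_j\le2\,\mathrm{OPT}_k.$$

Hence $\|M_S-X_1\|_2\le2Ck\,\mathrm{OPT}_k$. There are at most $n^k$ menus, so with $N$ samples the expected largest error is at most $2Ck\,\mathrm{OPT}_k\sqrt{n^k/N}$. Taking $N=O(k^2n^k/\varepsilon^2)$ suffices. ∎

## 7 Conclusions and Future Directions

Serving a population with correlated rewards can take far less than learning its correlations. For large menus, $n$ choices give asymptotically optimal welfare to every sizable log-concave group.

The convergence is logarithmic, and Theorem 8(i) shows that no ordinal method can do better over this class. For the smallest menus our bounds say little, and a parametric model remains valuable. Two questions are left open. What can comparisons of constant size achieve for log-concave models when data are unlimited? Given $(\mu,\Sigma)$, can a polynomial-time algorithm achieve loss $o(1/\ln k)$?

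## A Proof of Lower Bounds - Theorem 8

We use the fact that the maximum of $s$ independent standard exponentials has mean $H_s$, where $\ln(1+s)\le H_s\le1+\ln(1+s)$. Items not mentioned in a construction have utility zero.

**Part (i).** Take $2k$ independent variables $Z_i$. Let $k$ of them have survival function $\min\{1,e^{-x}/k\}$, and the other $k$ have survival function $\min\{1,2e^{-2x}/k\}$.

Let $h_1(x)=x$, and let $h_2$ be the inverse of $y\mapsto y+e^y$. The derivative $h_2'$ lies in $(0,1)$ and is strictly decreasing. In world $b\in\{1,2\}$, set

$$X_i=1+\ln k+h_b(Z_i).$$

These utilities are nonnegative, and the two worlds have the same ranking law.

World 1 is clearly log-concave. In world 2, $h_2(Z_i)$ has density proportional to $(1+e^y)e^{-r(y+e^y)}$ on a half-line, with $r\in\{1,2\}$. Its logarithm has second derivative $e^y/(1+e^y)^2-re^y<0$. So both worlds are admissible.

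Enlarging a menu never hurts, so suppose it has $ak$ items of the first kind and $(1-a)k$ of the second. As $k\to\infty$, the distribution function of its largest $Z_i$ converges pointwise, uniformly in $a$, to

$$F_a(x)=\exp\big(-ae^{-x}-2(1-a)e^{-2x}\big).$$

For every $k$ and $a$, the lower tail is at most $\exp(-e^{-x})$ for $x\le0$, and the upper tail is at most $2e^{-x}$ for $x\ge0$. Since $h_b$ is Lipschitz, the welfare is $1+\ln k+U_b(a)+o(1)$ uniformly in $a$, where $U_b(a)=\int h_b\,dF_a$. Integration by parts gives

$$U_b'(a)=\int h_b'(x)\,(e^{-x}-2e^{-2x})\,F_a(x)\,dx.$$

Differentiating again shows that $U_b$ is strictly concave.

Substituting $t=e^{-x}$ gives $U_1'(0)=\sqrt{\pi/8}-\frac12>0$ and $U_1'(1)=-1$. So $U_1$ has a unique maximizer $a_1$, which is interior. The factor $e^{-x}-2e^{-2x}$ changes sign once, from negative to positive, at $x=\ln2$. As $h_2'$ is strictly decreasing,

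$$U_2'(a_1)<h_2'(\ln2)\,U_1'(a_1)=0.$$

Hence $U_1$ and $U_2$ have no common maximizer. By compactness, for large $k$ the regrets of any menu in the two worlds sum to at least a positive constant. The learner's output has the same law in both worlds, and both optima are $\ln k+O(1)$. This proves (i).

**Part (ii).** Let $B=\frac12\ln(ks)$. Declare each item *good* independently with probability $k/n$. Given these types, utilities are independent. A good item is a standard exponential, and a bad item is a standard exponential conditioned to be at most $B$. Every such model is admissible.

By Chebyshev's inequality, at least $k/2$ items are good with probability at least $1-4/k$. So the average optimum is at least $(1-4/k)\ln(k/2)\ge\ln k-2$.

Let $A_j$ count the observations that contain $j$. Fix the other types and couple the runs in which $j$ is good and bad. They can be made to agree until a draw of the good utility exceeds $B$. Therefore

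$$\Pr\{j\in S\mid j\text{ good}\}\le\mathbb E\big[\mathbf 1\{j\in S\}+e^{-B}A_j\ \big|\ j\text{ bad}\big].$$

The prior odds that $j$ is good are at most $2k/n$, and $\sum_jA_j\le Nm$. So the expected number of good items in $S$ is at most

$$\frac{2k}{n}\big(k+e^{-B}Nm\big)\le2+2ks\,e^{-B}.$$

Finally, $M_S\le B+\sum_{j\in S}(X_j-B)^+$, and each good item contributes $e^{-B}$ to the mean of this sum. The average welfare is thus at most $B+2e^{-B}+2ks\,e^{-2B}\le B+4$. This proves (ii).

**Part (iii).** Take $1/w$ equal groups, each with its own block of $k$ items. A group has independent standard exponential utilities on its block and zero utility elsewhere. Some block receives at most $wk$ menu items in expectation. By Jensen's inequality, that group's expected welfare is at most $1+\ln(1+wk)$. Its optimum is $H_k\ge\ln k$. ∎

## B The Size of Comparisons - Proof of Theorem 9

### B.1 Algorithms

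The ratio in (a) is attained by Theorem 6. For (b), we use two standard results.

- For all positive integers $r,d$, some polynomial of degree at most $d$ is within $2e^{-d^2/(2r)}$ of $x^r$ on $[-1,1]$ (Sachdeva and Vishnoi, 2014, Theorem 3.3).
- Over $L$ rounds with $n$ actions and gains in $[-b,b]$, the Hedge algorithm has regret $O(b\sqrt{L\ln n})$ (Freund and Schapire, 1997).

Let $r=\min\{k-1,\lfloor(m-1)^2/(6\ln m)\rfloor\}$. If $r=0$, then $m$ is bounded by an absolute constant and there is nothing to prove. Otherwise choose $q(x)=\sum_{l<m}q_lx^l$ within $2m^{-3}\le1/(r+1)$ of $x^r$.

For a distribution $\pi$ on items, let $x_j(X)$ be the $\pi$-mass of the items that the user ranks below $j$. Then $\mathbb E\,x_j^l$ is the probability that $j$ beats $l$ independent draws from $\pi$. For $l<m$, one observation reveals this event. So $nm$ observations give unbiased estimates of $\mathbb E\,q(x_j)$ for all $j$, each bounded in absolute value by $b=\sum_l|q_l|$.

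Run Hedge on these estimates, producing distributions $\pi_t$. After $O_{m,k}(\ln n)$ rounds, its average regret is at most $1/(r+1)$. Let $g_t(j)$ be the probability that $j$ beats $r$ draws from $\pi_t$. By symmetry, $\sum_j\pi_t(j)g_t(j)\le1/(r+1)$. Adding the regret and two approximation errors, the time average of $\mathbb Eg_t(j)$ is at most $4/(r+1)$ for every $j$.

Return item $1$ and $r$ draws from $\pi_t$, for a uniform $t$. By Theorem 5(a), the ratio is at least

$$\frac{\ln(r+1)-4}{\ln k}\ge\min\Big\{1,\frac{2\ln m}{\ln k}\Big\}-O\Big(\frac{\ln\ln k}{\ln k}\Big).$$

### B.2 Hiding a Long Tail

For the converse, we construct a long-tailed item that is ranked like a bounded one. Both laws must be log-concave.

**Lemma 11.** *For each $\eta\in(0,1/8)$ there is $L_0$ with the following property. Let $d\ge1$ be an integer, $\tau\in(0,1]$, $L\ge\max\{L_0,d^2/\tau\}$, and $B=\frac{1+\eta}{1-2\eta}\ln L$. There are log-concave densities $g$ on $[0,B]$ and $f$ on $[0,\infty)$, with $f(x)\ge e^{-x}/4$, such that $u(x)=\int_x^\infty g$ satisfies*

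$$\Big|\int_0^\infty\beta(u(x))f(x)\,dx-\int_0^1\beta(u)\,du\Big|\le\frac{\tau^d}{d!}\,\max_{[0,1]}|\beta^{(d)}|$$

*for every polynomial $\beta$.*

*Proof.* We write $C$ for absolute constants.

*A kernel.* Let $P_l$ be the Legendre polynomials. Define

$$K_0(u)=\frac1\tau\sum_{l<d}(2l+1)P_l(1-2u/\tau)\quad\text{on }[0,\tau],$$

and set $K_0=0$ beyond $\tau$. By orthogonality, $\int K_0\beta=\beta(0)$ whenever $\deg\beta<d$. Since $|P_l|\le1$, we have $|K_0|\le d^2/\tau\le L$. Markov's polynomial inequality then gives $|K_0^{(i)}|\le CL^{i+1}$ on $[0,\tau]$ for $i\le2$.

Fix a smooth probability density $\chi$ supported in $[1,2]$, and let

$$K(u)=\int sK_0(su)\,\chi(s)\,ds.$$

Then $K$ is supported in $[0,\tau]$, and it also satisfies $\int K\beta=\beta(0)$ whenever $\deg\beta<d$.

For $u<1/(2L)\le\tau/2$, differentiating under the integral gives $|K^{(i)}(u)|\le CL^{i+1}$. For all $u>0$, the representation $K(u)=u^{-2}\int vK_0(v)\chi(v/u)\,dv$ gives $|u^iK^{(i)}(u)|\le CL$. Together,

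$$(u+1/L)^i\,|K^{(i)}(u)|\le CL\qquad(i=0,1,2). \tag{3}$$

*The densities.* Let $V(x)=(1-2\eta)x+\eta x^2/(2B)$ on $[0,B]$, and continue $V$ with slope $1$ beyond $B$. Let $f_0=e^{-V}/Z$, where $Z=\int_0^Be^{-V}\in[\frac12,2]$. Set

$$g=f_0\mathbf 1_{[0,B]},\qquad \delta=\int_B^\infty f_0\le2L^{-1-\eta}.$$

For large $L_0$, we have $\delta\le1/L$ and $a:=1/(1+\delta K(0))\in[\frac12,2]$. With $\varphi(x)=a\delta K(u(x))$, define

$$f=(1-\varphi)f_0\ \text{ on }[0,B],\qquad f=af_0\ \text{ on }(B,\infty).$$

The choice of $a$ makes $f$ continuous at $B$.

*Log-concavity.* Since $0\le V'\le1$, we have $|g'|\le g\le u+\delta\le u+1/L$ on $(0,B)$. As $u'=-g$, the chain rule and (3) give

$$|\varphi|,\ |\varphi'|,\ |\varphi''|\le C\delta L\le CL^{-\eta}.$$

On $(0,B)$ we have $V''=\eta/B$, with $B=O(\ln L)$. So $\ln f$ is concave there once $L_0$ is large. Its slope just before $B$ is at least $-(1-\eta)-CL^{-\eta}>-1$, and its slope after $B$ is $-1$. Hence $f$ is log-concave. Also, $f\ge f_0/2\ge e^{-x}/4$.

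*Moments.* A change of variables gives

$$\int\beta(u(x))f(x)\,dx-\int_0^1\beta=a\delta\Big(\beta(0)-\int K\beta\Big).$$

Taking $\beta=1$ shows that $f$ is a probability density. In general, subtract from $\beta$ its Taylor polynomial of degree $d-1$ at $0$, which leaves the right side unchanged. The remainder vanishes at $0$ and is at most $\tau^d\max|\beta^{(d)}|/d!$ on $[0,\tau]$. Since $a\delta\int|K|\le CL^{-\eta}\le1$, the bound follows. ∎

### B.3 Lower Bounds

Choose a uniformly random set $T$ of $k$ good items. Let utilities be independent, with density $f$ on $T$ and $g$ elsewhere. This model is admissible. A good utility stochastically dominates a standard exponential minus $\ln4$, so $\mathrm{OPT}_k\ge\ln k-2$. A menu disjoint from $T$ has welfare at most $B$.

An observation with no good item returns a uniform ranking. Consider an observation with $m'\le m$ items, exactly one of them good. Given the good item's utility $x$, the number of items above it is $\mathrm{Bin}(m'-1,u(x))$. Given this number, the order of the bad items is uniform.

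For any set $I$, the polynomial $\beta(u)=\Pr\{\mathrm{Bin}(m'-1,u)\in I\}$ has degree below $m$. Its Bernstein coefficients lie in $[0,1]$, so $|\beta^{(d)}|\le(2m)^d$ on $[0,1]$. A uniform $u$ gives a uniform rank. By Lemma 11, the observed ranking is therefore within total variation distance $\theta$ of uniform, where

$$\theta=(2m\tau)^d/d!\ \text{ in general},\qquad \theta=0\ \text{ if }d\ge m.$$

Couple the learner's run with a run on uniformly random rankings. The latter is independent of $T$. In that run, a query contains a good item with probability at most $mk/n$, and two good items with probability at most $m^2k^2/n^2$. Its output meets $T$ with probability at most $k^2/n$. So the learner's ratio is at most

$$\frac{B}{\ln k-2}+\frac{k^2}{n}+\frac{Nm^2k^2}{n^2}+\frac{Nmk\,\theta}{n}. \tag{4}$$

In both regimes, the middle two terms vanish as $n\to\infty$.

For (a), take $d=\lceil\ln k\rceil$, $\tau=1/(2m)$ and $L=\max\{L_0,2md^2\}$. The last term of (4) is at most $k^{A+2}/d!=o(1)$. The first is at most $(1+O(\eta))\ln m/\ln k+o(1)$.

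For (b), take $d=m$, $\tau=1$ and $L=\max\{L_0,m^2\}$. The last term is zero, and the first is at most $(2+O(\eta))\ln m/\ln k+o(1)$. The ratio is also trivially at most $1$.

Since $\eta$ is arbitrary, Theorem 9 follows. ∎

## C Proof of Hardness - Theorem 10(b)

We reduce from Multicolored Clique, which is equivalent to Clique under parameterized reductions (Fellows et al., 2009). The input is a graph with vertex classes $V_1,\dots,V_c$, where $c\ge3$. The task is to find a clique with one vertex in each class. We may assume that every two classes are joined by an edge.

Let $k=c+\binom c2$. Take independent standard Gaussians $Z_a$, $Z_{ab}$ and $g_{v,b}$. Create one item for each vertex $v\in V_a$, and one for each edge $uv$ with $u\in V_a$, $v\in V_b$ and $a<b$:

$$X_v=Z_a+\delta\sum_{b\ne a}g_{v,b},\qquad X_{uv}=Z_{ab}-\delta\,(g_{u,b}+g_{v,a}).$$

The items fall into $k$ classes according to their $Z$ variable.

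Let $\gamma_s$ be the expected maximum of $s$ independent standard Gaussians. When $\delta=0$, a menu meeting all $k$ classes has welfare $\gamma_k$, and any other has welfare at most $\gamma_{k-1}$. The perturbation changes the welfare of a $k$-item menu by at most $k\delta\sqrt c$. Fix a rational $\delta>0$, depending only on $c$, with $3k\delta\sqrt c<\gamma_k-\gamma_{k-1}$. Menus meeting all classes then beat all others by a margin depending only on $c$.

For a menu meeting all classes, the covariance matrix is nonsingular and its diagonal is fixed. An off-diagonal entry is $-\delta^2$ if the two items are an edge and one of its endpoints, and is zero otherwise.

By the Gaussian interpolation formula, the derivative of $\mathbb E\max_iX_i$ in the covariance of $X_i$ and $X_j$ is minus the density of a tie between $i$ and $j$ for first place. This derivative is strictly negative at every nonsingular covariance. So the welfare is uniquely largest, say $W^*$, for the pattern in which all $c(c-1)$ possible incidences hold. A menu has this pattern exactly when it describes a clique.

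The finitely many patterns depend only on $c$. Every menu that is not a clique therefore has welfare at most $W^*-\Delta$, for a computable $\Delta=\Delta(c)>0$. If a clique exists, run the assumed algorithm with $\varepsilon\le\Delta/(3W^*)$. By Markov's inequality, it returns a clique with probability at least $2/3$. Its running time is a function of $c$ times a fixed polynomial in the size of the graph. ∎
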